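# A Direct Proof of Corrected Optimality Conditions for Minimax Control of Parabolic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the minimax problem of Mordukhovich and Zhang for a linear parabolic equation in $N$ space dimensions with Dirichlet boundary controls, distributed disturbances, and pointwise state constraints. Two counterexamples show that their main theorem on necessary optimality conditions is false as stated for state-constrained saddle points. We give a short proof of a corrected theorem under the original hypotheses and constraint qualifications, using the Hahn–Banach theorem in place of penalization. The condition for the boundary control is unchanged, while the assertions on the support of the multipliers and the regularity of the adjoint trajectory are weakened. The condition for the disturbance holds for variations with bounded trajectories. It takes its original form, including the bang-bang principle, if the disturbance operator maps $L^\infty$ boundedly into $L^s$ for some $s>1+N/2$. For $N\ge2$ that form can fail when $s=1+N/2$.

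**Keywords:** Parabolic equations, minimax control, Dirichlet boundary controls, state constraints, finitely additive multipliers, Green function, and bang-bang principle.

## 1 Introduction

This paper concerns necessary optimality conditions for a *minimax* problem studied by Mordukhovich and Zhang [9]. A bounded control acts through the Dirichlet condition of a linear parabolic equation, a bounded disturbance $w$ enters its right-hand side through an operator $B$, and the state must remain in an interval $[a,b]$. The main result of [9], Theorem 6.7, gives two multipliers in $(L^\infty)^*$, an adjoint trajectory, a variational inequality for each player, and a bang-bang principle. Its proof penalizes the state constraints, solves the penalized problems, proves their strong convergence, bounds the penalty terms, and passes to the limit along nets. See also [10] and [8, Section 7.4]. Our comments refer to the text of [9] only.

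*That theorem cannot be proved at its stated strength, because it is false.* We prove it with the following three changes and show that each of the three original assertions fails.

1. The multipliers need not vanish on the whole inactive set. They satisfy a complementarity inequality and vanish wherever the state is a fixed distance away from $a$ and $b$.
2. The adjoint trajectory need not belong to $L^2(0,T;H^1_0)$, to $L^\infty(0,T;L^2)$, or, for $N\ge2$, to $BV(0,T;H^{-1})$. It belongs to the corresponding spaces with smaller exponents.
3. For a general operator $B$ on $L^2$, the inequality for the disturbance holds only for variations with bounded trajectories. The original inequality and the bang-bang principle hold if $B:L^\infty\to L^s$ is bounded for some $s>1+N/2$. This covers $B=I$, all bounded multiplication operators, and every $B$ when $N=1$.

The proof starts from the fact that the constraint qualifications of [9] are Slater conditions in $L^\infty$. Since the state is affine in each player's variable, each multiplier is obtained by taking a linear functional below one explicit sublinear functional. The adjoint trajectory then inherits its integrability from the Green function.

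These tools are classical. The multiplier lemma below is a form of the Kuhn–Tucker theorem, proved by the perturbation-function device of convex duality; cf. Rockafellar [11] and Simons [12]. The construction of the adjoint trajectory is the transposition method of Stampacchia [13], and the resulting Sobolev exponents are those of Casas [3]. A similar duality estimate appears in [4, Lemma 2.5].

The closest earlier approaches are as follows. For states that are continuous on the closed cylinder, one combines an abstract multiplier rule [2] with the theory of parabolic equations with Radon measure data [3]; see [4] for a recent account. Measurable Dirichlet controls do not produce such states. For these controls, and for the more general semilinear equations, Arada and Raymond [1] penalize on subdomains and pass to the limit by a Stone–Čech decomposition of additive measures. In the linear problem considered here we need no auxiliary optimization problems, no limit of multipliers, no decomposition of measures, and no prior theory of equations with measure data.

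Section 2 states the problem and computes its first variations. Section 3 treats the state and adjoint equations. Section 4 proves the optimality conditions, and Section 5 contains the counterexamples.

We write $r'$ for the exponent conjugate to $r$, $W^{-1,r}(\Omega):=(W_0^{1,r'}(\Omega))^*$, and $M$ for constants that may change from line to line. Elements of $(L^\infty)^*$ are identified with bounded finitely additive measures that vanish on null sets.

## 2 Problem Setting and First Variations

Let $\Omega\subset\mathbf R^N$ be a bounded open set with smooth boundary $\Gamma$, and put $Q:=(0,T)\times\Omega$ and $\Sigma:=(0,T)\times\Gamma$. The system is

$$
y_t+Ay=Bw+f\ \text{ in }Q,\qquad y(0)=y_0,\qquad y=u\ \text{ on }\Sigma. \tag{2.1}
$$

Given intervals $[\mu,\nu]$, $[c,d]$, $[a,b]$ containing $0$, set

$$
\begin{aligned}
U_{ad}&:=\{u\in L^\infty(\Sigma)\mid \mu\le u\le\nu\},\\
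W_{ad}&:=\{w\in L^\infty(Q)\mid c\le w\le d\},\\
Y_{ad}&:=\{y\in L^\infty(Q)\mid a\le y\le b\}.
\end{aligned}
$$

The cost functional, assumed finite on $U_{ad}\times W_{ad}$, is

$$
J(u,w):=\iint_Q\big[g(t,x,y)+\varphi(t,x,w)\big]\,dtdx+\iint_\Sigma h(t,\xi,u)\,dtd\xi .
$$

We use the hypotheses of [9].

**(H1)** $A=-\sum_{i,j}\partial_i(a_{ij}\partial_j)+a_0$ is uniformly elliptic, with smooth coefficients $a_{ij}=a_{ji}$ and $a_0\ge0$.

**(H2)** $f\in L^\infty(Q)$, $y_0\in H^1_0(\Omega)\cap H^2(\Omega)$, and $a\le y_0\le b$.

**(H3)** $B$ is a bounded linear operator on $L^2(Q)$.

**(H4)** $g$ is measurable in $(t,x)$ and $C^1$ in $y$, with $|g|\le\eta_0+My^2$ and $|\partial g/\partial y|\le\eta_1+M|y|$ for some $\eta_0\in L^1(Q)$ and $\eta_1\in L^2(Q)$.

**(H5)** $\varphi$ is measurable in $(t,x)$, concave and $C^1$ in $w\in[c,d]$, and both $\varphi$ and $|\partial\varphi/\partial w|$ are bounded above by a function in $L^1(Q)$.

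**(H6)** $h$ is measurable in $(t,\xi)$, convex and $C^1$ in $u\in[\mu,\nu]$, and both $-h$ and $|\partial h/\partial u|$ are bounded above by a function in $L^1(\Sigma)$.

In [9] slightly more integrability is required of $\partial h/\partial u$. In our examples this derivative is bounded.

Let $S(t)$ be the semigroup generated by $-A$ with zero boundary values, and let $Du$ solve $Ay=0$, $y|_\Gamma=u$. The *mild solution* of (2.1) is

$$
y(u,w):=S(\cdot)y_0+K(Bw+f)+\mathcal Lu, \tag{2.2}
$$

where

$$
(K\beta)(t):=\int_0^tS(t-\tau)\beta(\tau)\,d\tau,\qquad(\mathcal Lu)(t):=\int_0^tAS(t-\tau)Du(\tau)\,d\tau .
$$

The operators $K:L^2(Q)\to L^2(Q)$ and $\mathcal L:L^2(\Sigma)\to L^2(Q)$ are bounded, and they give the classical solutions for smooth compactly supported data; see [7, 14]. (In [9] the last integral carries a minus sign. The plus sign yields the boundary values $u$. With the other sign, only the replacement of $u$ by $-u$ in Example 5.1 is needed.)

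**2.1. Definition.** A pair $(u,w)\in U_{ad}\times W_{ad}$ is *feasible* if $y(u,w)\in Y_{ad}$. A feasible pair $(\bar u,\bar w)$ is *optimal* if

$$
J(\bar u,w)\le J(\bar u,\bar w)\le J(u,\bar w) \tag{2.3}
$$

for all feasible pairs $(\bar u,w)$ and $(u,\bar w)$.

This is the notion used in the subproblems $(\mathrm P_1)$ and $(\mathrm P_2)$ of [9]. Remark 4.5 treats the case where (2.3) holds for infeasible pairs too.

Fix an optimal pair and put $\bar y:=y(\bar u,\bar w)$. Let $g_y\in L^2(Q)$, $\varphi_w\in L^1(Q)$, and $h_u\in L^1(\Sigma)$ be the derivatives of the integrands along $(\bar y,\bar w,\bar u)$. Define linear functionals on $L^\infty(Q)$ and $L^\infty(\Sigma)$, respectively, by

$$
\ell_1(v):=-\iint_Q(g_y\,KBv+\varphi_wv),\qquad \ell_2(v):=\iint_Qg_y\,\mathcal Lv+\iint_\Sigma h_uv .
$$

**2.2. Proposition.** *If $(\bar u,w)$ is feasible, then $\ell_1(w-\bar w)\ge0$. If $(u,\bar w)$ is feasible, then $\ell_2(u-\bar u)\ge0$.*

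**Proof.** Put $v:=w-\bar w$. For $0<\theta\le1$ the pair $(\bar u,\bar w+\theta v)$ has trajectory $\bar y+\theta KBv$ and is feasible by convexity. Hence $\theta^{-1}[J(\bar u,\bar w+\theta v)-J(\bar u,\bar w)]\le0$. By (H4), (H5), and dominated convergence, this quotient tends to $-\ell_1(v)$ as $\theta\to0$. The second assertion follows in the same way from (H4) and (H6). □

## 3 Mild Solutions and Adjoint Trajectories

We first record the maximum principle for measurable boundary data.

**3.1. Proposition.** *If $u\in L^\infty(\Sigma)$, then $\|\mathcal Lu\|_\infty\le\|u\|_\infty$ and $\mathcal Lu$ is continuous in the open cylinder $Q$.*

**Proof.** For $u\in C_c^\infty(\Sigma)$ the estimate is the classical maximum principle. Any bounded $u$ is an $L^2$-limit of such functions with no larger supremum norm. The estimate and the distributional equation $y_t+Ay=0$ both survive $L^2$-limits. Continuity follows from interior parabolic regularity. □

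The semigroup $S(t)$ has a symmetric kernel $G(t,x,x')\ge0$, the *Green function*. It vanishes for $x'\in\Gamma$, satisfies $\int_\Omega G\,dx'\le1$, and obeys the classical bounds [6, Chapter IV, §16]

$$
|\nabla_{x'}^kG(t,x,x')|\le Mt^{-(N+k)/2}e^{-|x-x'|^2/(Mt)},\qquad k=0,1,\quad 0<t\le T. \tag{3.1}
$$

For $q=(t,x)\in Q$ put $G_q(\tau,x'):=G(t-\tau,x,x')$ if $\tau<t$ and $G_q(\tau,x'):=0$ otherwise. Then $(K\beta)(q)=\iint_QG_q\beta$. Consider exponents $\sigma,\rho,r\in(1,\infty)$ with

$$
\sigma<1+\frac2N,\qquad\frac2\rho+\frac Nr>N+1. \tag{3.2}
$$

By (3.1) we have $\|\nabla^kG(t,x,\cdot)\|_{L^r(\Omega)}\le Mt^{-(N+k-N/r)/2}$ for every $r>1$. Integration in time gives

$$
\sup_{q\in Q}\|G_q\|_E<\infty\quad\text{for }E=L^\sigma(Q)\text{ and for }E=L^\rho(0,T;W_0^{1,r}(\Omega)). \tag{3.3}
$$

In particular, $K:L^s(Q)\to L^\infty(Q)$ is bounded for $1+N/2<s<\infty$. For $\beta\in L^s(Q)$ the function $K\beta$ is continuous, since $C_c^\infty(Q)$ is dense in $L^s(Q)$.

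Let $W_0^{2,1,\infty}(Q)$ consist of the functions $v$ with $v,v_t,\nabla v,\nabla^2v$ bounded that vanish on $\Sigma$ and at $t=0$. Each such function satisfies $v=K(v_t+Av)$.

**3.2. Proposition.** *For every $m\in(L^\infty(Q))^*$ there is a unique $\psi\in L^1(Q)$ such that*

$$
\iint_Q\psi\,(v_t+Av)=\langle m,v\rangle\qquad\forall v\in W_0^{2,1,\infty}(Q). \tag{3.4}
$$

*For all exponents satisfying* (3.2) *one has*

$$
\psi\in BV(0,T;W^{-1,r}(\Omega))\cap L^\rho(0,T;W_0^{1,r}(\Omega))\cap L^\infty(0,T;L^1(\Omega))\cap L^\sigma(Q). \tag{3.5}
$$

*Moreover, if $s>1+N/2$, then*

$$
\iint_Q\psi\beta=\langle m,K\beta\rangle\qquad\forall\beta\in L^s(Q). \tag{3.6}
$$

**Proof.** Let $E$ be either of the spaces in (3.3), both of which are reflexive. A function $\beta\in L^\infty(Q)$ acts on $E$ by integration, and

$$
|\langle m,K\beta\rangle|\le\|m\|\,\sup_q\|G_q\|_E\,\|\beta\|_{E^*}.
$$

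Thus $\beta\mapsto\langle m,K\beta\rangle$ extends to an element $\psi$ of $E^{**}=E$. This gives (3.6) for bounded $\beta$, an identity that determines $\psi$ independently of $E$. It extends to $L^s(Q)$ by density. Taking $\beta=v_t+Av$ gives (3.4). Uniqueness follows by testing (3.4) with $v=K\beta$, $\beta\in C_c^\infty(Q)$.

For an interval $I\subset(0,T)$ take $\beta=\mathbf 1_I(t)\operatorname{sign}\psi$. Then $\|K\beta\|_\infty\le|I|$, so $\int_I\|\psi(t)\|_{L^1}dt\le\|m\|\,|I|$. Hence $\psi\in L^\infty(0,T;L^1(\Omega))$.

It remains to bound the variation. By (3.2) we have $r'>N$, so $W_0^{1,r'}(\Omega)\subset L^\infty(\Omega)$. Integrating the term $\psi Av$ in (3.4) by parts once, we get

$$
\Big|\iint_Q\psi v_t\Big|\le M\sup_t\|v(t)\|_{W_0^{1,r'}} .
$$

Take Lebesgue points $t_0<\dots<t_n$ of $\psi:(0,T)\to L^r(\Omega)$ and functions $\phi_j\in C_c^\infty(\Omega)$ of norm at most $1$ in $W_0^{1,r'}(\Omega)$. Put $v=\sum_j\theta_j(t)\phi_j(x)$, where the $\theta_j$ are trapezoidal functions increasing to the indicators of $(t_{j-1},t_j)$. Passing to the limit and taking the supremum over the $\phi_j$ gives

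$$
\sum_j\|\psi(t_j)-\psi(t_{j-1})\|_{W^{-1,r}}\le M .
$$

Redefining $\psi$ by one-sided limits at the remaining times gives a representative of bounded variation. □

## 4 Optimality Conditions under State Constraints

The constraint qualifications of [9] are equivalent to the following.

**(CQ1)** There are $\tilde w\in W_{ad}$ and $\eta>0$ with $a+\eta\le y(\bar u,\tilde w)\le b-\eta$ a.e. in $Q$.

**(CQ2)** There are $\tilde u\in U_{ad}$ and $\eta>0$ with $a+\eta\le y(\tilde u,\bar w)\le b-\eta$ a.e. in $Q$.

One lemma supplies the multipliers for both players.

**4.1. Lemma.** *Let $V$ be a convex subset of a vector space $Z$ with $0\in V$, and let $\ell:Z\to\mathbf R$ and $R:Z\to L^\infty(Q)$ be linear. Assume that*

(i) *$\ell(v)\ge0$ whenever $v\in V$ and $\bar y+Rv\in Y_{ad}$;*

(ii) *$a+\eta\le\bar y+R\tilde v\le b-\eta$ for some $\tilde v\in V$ and $\eta>0$.*

*Then there is $\lambda\in(L^\infty(Q))^*$ such that*

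$$
\langle\lambda,y-\bar y\rangle\le0\qquad\forall y\in Y_{ad}, \tag{4.1}
$$

$$
\ell(v)+\langle\lambda,Rv\rangle\ge0\qquad\forall v\in V. \tag{4.2}
$$

**Proof.** Consider the convex cone

$$
\mathcal C:=\{\tau\,(y-\bar y-Rv,\ \ell(v))\mid\tau\ge0,\ y\in Y_{ad},\ v\in V\}\subset L^\infty(Q)\times\mathbf R
$$

and put $p(\zeta):=\inf\{\alpha\mid(\zeta,\alpha)\in\mathcal C\}$.

Let $k:=\ell(\tilde v)/\eta$. By (ii), $(\zeta,k\|\zeta\|_\infty)\in\mathcal C$ for every $\zeta$. Indeed, for $\zeta\ne0$ take $v=\tilde v$, $\tau=\|\zeta\|_\infty/\eta$, and $y=\bar y+R\tilde v+\zeta/\tau$.

By (i), $(0,\alpha)\in\mathcal C$ implies $\alpha\ge0$. Adding $(-\zeta,k\|\zeta\|_\infty)$ to any $(\zeta,\alpha)\in\mathcal C$ therefore gives $\alpha\ge-k\|\zeta\|_\infty$.

So $|p(\zeta)|\le k\|\zeta\|_\infty$, and $p$ is sublinear because $\mathcal C$ is a convex cone. The Hahn–Banach theorem gives a linear functional $\lambda\le p$. It has norm at most $k$ and satisfies

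$$
\langle\lambda,y-\bar y-Rv\rangle\le\ell(v)\qquad\forall y\in Y_{ad},\ v\in V.
$$

The choices $v=0$ and $y=\bar y$ give (4.1) and (4.2). □

**4.2. Theorem.** *Let $(\bar u,\bar w)$ be optimal, and assume* (H1)–(H6), (CQ1), *and* (CQ2). *Then there are $\lambda_1,\lambda_2\in(L^\infty(Q))^*$ and a function $\psi_1$ with the following properties.*

(a) *Both $\lambda_i$ satisfy* (4.1). *For every $\delta>0$ they vanish on all measurable subsets of $Q_\delta:=\{a+\delta\le\bar y\le b-\delta\}$.*

(b) *The function $\psi_1$ belongs to the spaces* (3.5) *for all exponents satisfying* (3.2), *and it solves the adjoint equation*

$$
\iint_Q\psi_1(v_t+Av)=\iint_Qg_yv-\langle\lambda_1,v\rangle\qquad\forall v\in W_0^{2,1,\infty}(Q). \tag{4.3}
$$

(c) *For every $u\in U_{ad}$,*

$$
\iint_\Sigma(\mathcal L^*g_y+h_u)(u-\bar u)+\langle\mathcal L^*\lambda_2,u-\bar u\rangle\ge0. \tag{4.4}
$$

(d) *For every $w\in W_{ad}$ such that $z:=y(\bar u,w)-\bar y$ is bounded,*

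$$
\iint_Q\big[g_yz+\varphi_w(w-\bar w)\big]-\langle\lambda_1,z\rangle\le0. \tag{4.5}
$$

**Proof.** Apply Lemma 4.1 with

$$
Z=L^\infty(\Sigma),\qquad V=U_{ad}-\bar u,\qquad R=\mathcal L,\qquad\ell=\ell_2 .
$$

By Proposition 3.1, $\mathcal L$ is bounded from $L^\infty(\Sigma)$ into $L^\infty(Q)$, so $\mathcal L^*$ is defined on $(L^\infty(Q))^*$. Proposition 2.2 gives (i), and (CQ2) gives (ii). We obtain $\lambda_2$, and (4.2) is (4.4).

Apply the lemma again with

$$
Z=\{v\in L^\infty(Q)\mid KBv\in L^\infty(Q)\},\qquad V=(W_{ad}-\bar w)\cap Z,\qquad R=KB,\qquad\ell=\ell_1 .
$$

Proposition 2.2 gives (i). Condition (CQ1) gives both $\tilde w-\bar w\in V$ and (ii). We obtain $\lambda_1$, and (4.2) is (4.5).

For measurable $F\subset Q_\delta$, put $y=\bar y\pm\delta\mathbf 1_F$ in (4.1). This gives $\lambda_i(F)=0$ and proves (a). Finally, (b) is Proposition 3.2 with $m=g_y-\lambda_1$. □

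To express (d) through $\psi_1$ we use one more condition.

**(B)** There is a finite $s>1+N/2$ such that $\|Bw\|_{L^s}\le M\|w\|_\infty$ for all $w\in L^\infty(Q)$.

For $N=1$ it follows from (H3) with $s=2$. Under (B) we have $\|B^*\psi\|_{L^1}\le M\|\psi\|_{L^{s'}}$ for bounded $\psi$. Thus $B^*$ extends to a bounded operator $L^{s'}(Q)\to L^1(Q)$, and $\iint_Q(B^*\psi)w=\iint_Q\psi Bw$ for bounded $w$. Since $s'<1+2/N$, the function $B^*\psi_1$ is defined.

By the *closed support* of $\lambda$ we mean the set of points of $Q$ that have no neighborhood on whose measurable subsets $\lambda$ vanishes.

**4.3. Corollary.** *Assume* (B) *in addition to the hypotheses of Theorem* 4.2. *Then*

$$
\iint_Q(B^*\psi_1+\varphi_w)(w-\bar w)\le0\qquad\forall w\in W_{ad}, \tag{4.6}
$$

*and the bang-bang relations*

$$
\bar w=c\ \text{ a.e. on }\{B^*\psi_1+\varphi_w<0\},\qquad\bar w=d\ \text{ a.e. on }\{B^*\psi_1+\varphi_w>0\} \tag{4.7}
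$$

*hold. Moreover, $\bar y$ is continuous in $Q$, and the closed supports of $\lambda_1$ and $\lambda_2$ lie in $Q_{ab}:=\{q\in Q\mid\bar y(q)=a\text{ or }\bar y(q)=b\}$.*

**Proof.** For $w\in W_{ad}$ we have $\beta:=B(w-\bar w)\in L^s(Q)$, so $z=K\beta$ is bounded. Identity (3.6) with $m=g_y-\lambda_1$ turns (4.5) into (4.6).

Choose $w=c$ on the first set in (4.7), $w=d$ on the second, and $w=\bar w$ elsewhere. The integrand in (4.6) is then nonnegative, so it vanishes a.e. This is (4.7).

Each term of (2.2) is continuous in $Q$ by Section 3. Hence every point of $Q\setminus Q_{ab}$ has a neighborhood contained in some $Q_\delta$, and Theorem 4.2(a) applies. □

The proof of the optimality conditions is now complete. Relations (4.3), (4.4), (4.6), and (4.7) are, respectively, (6.14), (6.19), (6.15), and (6.18) of [9].

**4.4. Remark.** If $g$ is affine in $y$, then (a), (c), and (d) are also *sufficient* for optimality of a feasible pair. Indeed, for feasible deviations they give $\ell_1(w-\bar w)\ge0$ and $\ell_2(u-\bar u)\ge0$. These inequalities imply (2.3), since $J$ is then convex in $u$ and concave in $w$. In this case the corrected conditions therefore characterize optimal pairs satisfying (CQ1) and (CQ2).

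**4.5. Remark.** Suppose that (2.3) holds for *all* $u\in U_{ad}$ and $w\in W_{ad}$, feasible or not. Then the proof of Proposition 2.2 applies to every admissible variation, and we may take $\lambda_1=\lambda_2=0$. The function $\psi_1=K^*g_y$ lies in $W^{1,2}(0,T;L^2(\Omega))\cap L^2(0,T;H^1_0(\Omega))$. For such pairs, Theorem 6.7 of [9] holds exactly as stated, without (B), (CQ1), or (CQ2).

The existence result [9, Theorem 3.6], where $g$ is linear in $y$, produces saddle points of this unconstrained kind. It too has a short proof. In that case $J(u,w)=J(u,0)+J(0,w)-J(0,0)$. The functions $J(\cdot,0)$ and $-J(0,\cdot)$ are convex and, by Fatou's lemma, lower semicontinuous in $L^2$. They therefore attain their minima on the weakly compact convex sets $U_{ad}$ and $W_{ad}$, and the two minimizers form a saddle point.

## 5 Counterexamples to the Original Statement

Under (H1)–(H6), (CQ1), and (CQ2) alone, Theorem 6.7 of [9] asserts (4.3), (4.4), (4.6), and (4.7), together with the following two properties.

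**(R)** $\psi_1\in BV(0,T;H^{-1}(\Omega))\cap L^2(0,T;H_0^1(\Omega))\cap L^\infty(0,T;L^2(\Omega))$.

**(S)** Each $\lambda_i$ vanishes on all measurable subsets of $Q\setminus Q_{ab}$.

Property (S) is the meaning of $\operatorname{supp}\lambda_i\subset Q_{ab}$ in [9], where supports are defined up to null sets; see the proof of Lemma 6.3 there.

In both examples $\Omega$ is a ball, $A=-\Delta$, $y_0=0$, $g=0$, and all three constraint intervals are $[-1,1]$. We fix a point $q_0=(t_0,x_0)\in Q$.

**5.1. Example.** *Properties* (R) *and* (S) *both fail, for $B=I$ and every $N\ge1$.*

Choose $\bar y\in C_c^\infty(Q)$ with $0\le\bar y\le1$ and $\bar y=1$ only at $q_0$, and put $f:=\bar y_t-\Delta\bar y$. Let $\Phi:=G_{q_0}\in L^1(Q)$, and let $\Psi:=-\partial\Phi/\partial n$ on $\Sigma$ be the Poisson kernel at $q_0$, which is bounded by (3.1). Take $\varphi=\Phi w$ and $h=-\Psi u$. Then (H1)–(H6) hold, and the Green and Poisson representation formulas give

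$$
y(u,w)=\bar y+Kw+\mathcal Lu,\qquad J(u,w)=(Kw)(q_0)-(\mathcal Lu)(q_0).
$$

All trajectories are continuous in $Q$. Hence feasibility of $(0,w)$ implies $(Kw)(q_0)\le0$, and feasibility of $(u,0)$ implies $(\mathcal Lu)(q_0)\le0$. So $(\bar u,\bar w)=(0,0)$ is optimal.

Each of the functions $e=K1$ and $e=\mathcal L1=1-S(\cdot)1$ is bounded, continuous, and positive in $Q$. For small $\varepsilon>0$ we therefore have $\bar y-\varepsilon e\ge-1/2$ and $\sup_Q(\bar y-\varepsilon e)<1$, the latter because $\bar y$ has compact support. Thus (CQ1) and (CQ2) hold with $\tilde w=-\varepsilon$ and $\tilde u=-\varepsilon$.

Since $\bar w=0$ is interior to $[-1,1]$, inequality (4.6) alone forces $\psi_1=-\Phi$. Near $q_0$ the function $\Phi$ differs from the backward Gauss kernel by a smooth function. For $r>1$ and $t<t_0$ close to $t_0$, it follows that

$$
\|\nabla^k\Phi(t)\|_{L^r(\Omega)}\ge M^{-1}(t_0-t)^{-(N+k-N/r)/2},\qquad k=0,1.
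$$

Consequently $\psi_1\notin L^\infty(0,T;L^2(\Omega))$ and $\psi_1\notin L^2(0,T;H_0^1(\Omega))$, so (R) fails. The same estimate shows that neither strict inequality in (3.2) can be relaxed, and that $L^1(\Omega)$ in (3.5) cannot be replaced by any $L^r(\Omega)$ with $r>1$.

As $t\uparrow t_0$ we have $\Phi(t)\to\delta_{x_0}$ in distributions. For $N\ge2$ this limit is not in $H^{-1}(\Omega)$, so $\|\Phi(t)\|_{H^{-1}}\to\infty$ and $\psi_1\notin BV(0,T;H^{-1}(\Omega))$. For $N=1$ this last inclusion does hold, by (3.5) with $r=2$.

Finally, $Q_{ab}=\{q_0\}$ is a null set, so (S) forces $\lambda_1=\lambda_2=0$. Then (4.3) gives $\psi_1=0$, contradicting $\psi_1=-\Phi$. Likewise, (4.4) with $u=1$ gives the false inequality $(\mathcal L1)(q_0)\le0$. So (S) fails for each multiplier. □

**5.2. Example.** *For $N\ge2$, inequality* (4.6) *can fail when $B$ maps $L^2(Q)$ boundedly into $L^{1+N/2}(Q)$.*

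Put $P_\varrho:=\{|t|<\varrho^2,\ |x|<\varrho\}$, and take $\chi\in C_c^\infty(P_1)$ with $\chi\ge0$ and $\chi=1$ on $P_{1/2}$. For $k\ge k_0$, with $k_0$ large, define functions in $C_c^\infty(Q)$ by

$$
\chi_k(t,x):=\chi\big(4^k(t-t_0),\,2^k(x-x_0)\big),\qquad\beta_k:=(\partial_t-\Delta)\chi_k .
$$

The $\beta_k$ are nonzero on pairwise disjoint sets and, by scaling, have equal norms in $L^{1+N/2}(Q)$. Hence

$$
\beta:=\sum_{k\ge k_0}\frac{\beta_k}k\in L^{1+N/2}(Q)\subset L^2(Q),
$$

while $K\beta=\sum_{k\ge k_0}\chi_k/k$ is essentially unbounded near $q_0$.

Take $Bw:=(\iint_Qw)\,\beta$, $f=0$, $\varphi=w$, and $h=u^2$. Then (H1)–(H6) hold. The pair $(0,w)$ is feasible only if $\iint_Qw=0$, in which case $J(0,w)=0$. So $(0,0)$ is optimal with $\bar y=0$, and (CQ1) and (CQ2) hold with $\tilde w=0$ and $\tilde u=0$.

Either (S) or (4.1) now forces $\lambda_1=0$, and (4.3) gives $\psi_1=0$. Inequality (4.6) with $w=1$ becomes $\operatorname{mes}(Q)\le0$, which is false. □

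**5.3. Remark.** The failures arise from two uses of the $L^1$ bound on the penalty terms in [9, Lemma 6.2]. In the proof of Lemma 6.3 there, the integrals of these terms over small sets are taken to be uniformly small, which requires equi-integrability. In the proof of Theorem 6.4, the same $L^1$ bound is taken to yield energy estimates for the adjoint trajectories, and these estimates are then used to pass to the limit under $B^*$. Better adjoint regularity is known in some problems with additional structure. Christof and Vexler [5] obtain it for distributed controls under a compatibility condition between the state bound and the differential operator.
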